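\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Op}{O_{\prec}}
\newcommand{\dto}{\overset{\mathcal D}{\to}}

\begin{document}
\title{Limit Laws for Infinitely Imbalanced Logistic Regression\\ with Many Features and a Distant Minority Class}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goldman and Zhang (2022) proved a central limit theorem for the logistic regression slope when the majority sample size $N$ grows and everything else is fixed. We let the dimension $d$, the minority size $n$, the minority mean and the majority law all vary with $N$, and we impose no second moment condition on the tilting weights. Each contrast of the slope then fluctuates like a sum of independent terms in which these weights are damped by an explicit scalar equation. For log-concave majority classes the approximation holds in Kolmogorov distance. For a normal majority class and a minority mean with growing z-score $z$, we determine the limit laws throughout the range $(n+d)e^{z^2/2}\le N^{1-c}$. There are two normal phases and a stable phase, and tempered stable laws appear on a phase boundary. In this range, for a bounded minority class, the limit of Goldman and Zhang is correct if and only if $\sqrt{2\log N}-2z\to\infty$ and $(n+d)^2e^{z^2}=o(N)$.
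\end{abstract}

\section{Introduction}

When one outcome is rare, logistic regression is fitted to a few cases and a great many controls. Owen (2007) found the limit of the slope as the number of controls tends to infinity, and Goldman and Zhang (2022) found the fluctuations around that limit. Both results keep the features and the cases fixed. This paper studies the fluctuations when there are many features, when the number of cases grows, and when the cases lie far in the tail of the controls.

The data consist of $n$ minority points in $\R^d$ with mean $\bar x$ and $N$ independent majority points with law $F_0$. Let $\beta_N$ be the fitted slope. Owen's limit $\beta_*$ is the exponential tilt that moves the mean of $F_0$ to $\bar x$:
\begin{equation}\label{eq:tilt}
W(x)=\frac{e^{\beta_*^Tx}}{\int e^{\beta_*^Tx'}dF_0(x')},\qquad dQ=W\,dF_0,\qquad \int x\,dQ(x)=\bar x .
\end{equation}
Write $S$ for the covariance matrix of $Q$. For fixed $n,d,\bar x$ and a fixed $F_0$ with all exponential moments, the theorem of Goldman and Zhang reads
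\begin{equation}\label{eq:GZ}
\sqrt N(\beta_N-\beta_*)\dto\cN(0,\Sigma),\qquad
\Sigma=S^{-1}\,\E_{F_0}\big[W^2(X-\bar x)(X-\bar x)^T\big]S^{-1}.
\end{equation}

Our main result says that, contrast by contrast and up to a deterministic shift,
\begin{equation}\label{eq:intro}
\beta_N-\beta_*\approx-S^{-1}\sum_{i=1}^N\pi(X_i)(X_i-\bar x),
\end{equation}
where $\pi=\pi(x)\in(0,1/n)$ is the unique solution of
\begin{equation}\label{eq:pi}
\frac{\pi}{1-n\pi}\exp\Big\{\pi\big(1+(x-\bar x)^TS^{-1}(x-\bar x)\big)\Big\}=\frac{W(x)}N .
\end{equation}
The principal hypothesis is that $\E_Q\min\{1,(n+d)W/N\}$ is smaller than a fixed power of $1/\log N$. The matrix $\Sigma$ need not be finite, and the logistic model need not be correct. The limit \eqref{eq:GZ} corresponds to replacing $\pi$ by $W/N$. Equation \eqref{eq:pi} adds two effects. A fitted probability cannot exceed one, which gives the factor $1-n\pi$. A heavily weighted point also pushes the fit away from itself, which gives the exponential factor.

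The closest earlier work concerns noise contrastive estimation. Riou-Durand and Chopin (2018), building on Geyer (1994), obtain the limit \eqref{eq:GZ} when $2\beta_*$ is interior to the domain of the moment generating function. They also find a correction of order $n/N$ and treat $n$ proportional to $N$, all for a fixed model. Glasserman and Li (2021) extend Owen's limit to other losses. Wang (2020) and Fu and Ning (2026) study rare events in a correctly specified model, without conditioning on the minority sample. In growing dimension, the barrier $d^2=o(N)$ for normality around the target goes back to Portnoy (1988). Lin et al.\ (2024) give an expansion with explicit bias when $d^{3/2}\ll N$, for subexponential estimating functions. Sur and Cand\`es (2019) treat $d$ proportional to $N$ in a correctly specified Gaussian model with bounded signal. In our setting the score $W(X)(X-\bar x)$ can be so heavy-tailed that a few observations decide the error.

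The normal case shows what changes. Let $z$ be the Mahalanobis distance from $\bar x$ to the mean of $F_0$, and suppose that $z\to\infty$, that $(n+d)e^{z^2/2}\le N^{1-c}$, and that the minority points stay within bounded Mahalanobis distance of $\bar x$. We prove that the normal approximation \eqref{eq:GZ} is valid for all contrasts exactly when
\begin{equation}\label{eq:iff}
\sqrt{2\log N}-2z\to\infty\qquad\text{and}\qquad (n+d)^2e^{z^2}/N\to0 ,
\end{equation}
and we find the limit laws when it is not. The first threshold and the stable laws beyond it are those known for sums of random exponentials (Bovier, Kurkova and L\"owe, 2002; Ben Arous, Bogachev and Molchanov, 2005). For bounded $n+d$ our range reaches, on the logarithmic scale, the importance sampling threshold $N\approx e^{z^2/2}$ of Chatterjee and Diaconis (2018). Increasing $n$ or $d$ turns the stable limit back into a normal one. A similar transition occurs when large weights are trimmed by hand (Ma and Wang, 2020). Here the likelihood does the trimming, through \eqref{eq:pi}.

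Section 2 sets out the notation and assumptions. Section 3 states the results and proves the main theorem. Section 4 gives examples, and Section 5 discusses the scope of the results. The corollaries are proved in the Appendix.

\section{Notation and Assumptions}

All objects may depend on $N$, except for a constant $K\ge2$. Limits are taken as $N\to\infty$, and inequalities are meant for large $N$.

\begin{itemize}
\item Vectors are columns, $|\cdot|$ is the Euclidean norm and $\|\cdot\|_F$ is the Frobenius norm. We write $\E[f;A]=\E[f1_A]$, $m=n+d$ and $D=d+1\le m$.

\item The majority points $X_1,\dots,X_N$ are independent copies of $X\sim F_0$. The minority points $X_{N+1},\dots,X_{N+n}$ are deterministic and have mean $\bar x$. We assume that \eqref{eq:tilt} has a solution and that $S$ is finite and positive definite.

\item Let $u\in\R^d$ be a deterministic unit vector. Every contrast of $\beta_N-\beta_*$ is a multiple of one of the form
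\[
T_N=u^TS^{1/2}(\beta_N-\beta_*).
\]
We set $T_N=0$ if the likelihood has no unique maximizer.

\item We use the following functions of $x$, with a subscript $k$ for their values at $X_k$:
\[
w=W/N,\qquad Y=S^{-1/2}(x-\bar x),\qquad Z=(1,Y)\in\R^D,\qquad U=u^TY .
\]
We identify $u$ with $(0,u)$ and put $e_0=(1,0)$. Then $\E_QZ=e_0$, $\E_QZZ^T=I$ and $N\E[wf]=\E_Qf$. Equation \eqref{eq:pi} becomes $\pi e^{\pi|Z|^2}=(1-n\pi)w$.

\item \textbf{(A1)} For all symmetric matrices $A$ and all $q\ge2$,
\[
\|Y^TAY-\operatorname{tr}A\|_{L^q(Q)}\le(\log N)^Kq^2\|A\|_F .
\]

\item \textbf{(A2)} The minority points satisfy $B:=\max_{k>N}|Z_k|\le\sqrt D(\log N)^K$ and $\max_{k>N}|U_k|\le(\log N)^K$.

\item The small parameter is $\delta=\epsilon+\kappa$, where
\[
\epsilon=\E_Q\min\{1,mw\},\qquad
\kappa=\sup_{|g|=1}\frac1n\sum_{k>N}\log(1+nw_k)\,|g^TZ_k| .
\]

\item The fluctuation scale $\tau>0$ is the solution of $N\E\min\{\pi/\tau,\pi^2/\tau^2\}=1$.
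\end{itemize}

Assumption (A1) holds for fixed $F_0$ and $\bar x$ whenever the moment generating function is finite near $\beta_*$, since $|Y|$ then has an exponential moment under $Q$. It also holds for \emph{every} log-concave $F_0$ with $d\le N$. In that case $Y$ is isotropic and log-concave under $Q$, so its Poincar\'e constant $C_P$ is at most $C\log(d+1)$ (Klartag, 2023). The Poincar\'e inequality gives $\|f-\E_Q f\|_q\le C\sqrt{C_P}\,q\,\||\nabla f|\|_q$ (see Milman, 2009). Applying this to $Y^TAY$ and then to $|AY|$ gives (A1).

The parameter $\kappa$ is small for ordinary minority samples. If $\sum_{k>N}W_k^2=O(n)$ and $\sum_{k>N}Z_kZ_k^T$ has operator norm $O(m)$, then $\kappa=O(\sqrt{nm}/N)$ by the Cauchy--Schwarz inequality.

We write the linear predictor as $\log(nw)+\theta^TZ$, so that the last $d$ coordinates of $\theta$ are $S^{1/2}(\beta-\beta_*)$. Since $\sum_{k>N}Z_k=ne_0$, the negative log-likelihood divided by $n$ is, up to a constant,
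\begin{equation}\label{eq:loss}
F(\theta)=\sum_{k=1}^{N+n}\ell_k(\theta^TZ_k)-e_0^T\theta,\qquad \ell_k(t)=\frac1n\log(1+nw_ke^t).
\end{equation}
Differentiation gives
\begin{equation}\label{eq:sc}
\ell_k'(t)=\frac{w_ke^t}{1+nw_ke^t},\qquad 0\le\ell_k''\le\ell_k',\qquad |\ell_k'''|\le\ell_k'',\qquad|\ell_k''''|\le\ell_k''.
\end{equation}

\section{Main Results}

\begin{theorem}\label{thm:main}
There is a constant $C_K$, depending only on $K$, with the following property. Assume (A1), (A2) and $\delta\le(\log N)^{-C_K}$. Then the likelihood has a unique maximizer with probability tending to one, and the following hold.
\begin{enumerate}
\item[(i)] There are deterministic numbers $r_N$ such that
\[
T_N=r_N-\sum_{i=1}^N\pi_iU_i+o_{\PP}\big(\delta^{1/50}\tau\big).
\]
\item[(ii)] If $F_0$ is log-concave, then for any such $r_N$,
\[
\sup_{t\in\R}\Big|\PP(T_N\le t)-\PP\Big(r_N-\sum_{i=1}^N\pi_iU_i\le t\Big)\Big|\to0 .
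\]
\item[(iii)] If $B\delta\le(\log N)^{-C_K}$, then (i) holds with
\[
r_N=-\sum_{k>N}\frac{w_kU_k}{1+nw_k}+o(\delta).
\]
\end{enumerate}
\end{theorem}

The arrangement of the minority points therefore affects only the location of the limit law. Its shape depends on them through $\bar x$ and $n$ alone. In the corollaries we put
\[
c_N=r_N-N\E[\pi U]=r_N+N\E[(w-\pi)U],\qquad v=\E[W^2U^2].
\]
The variance of $T_N$ predicted by \eqref{eq:GZ} is $v/N$. We first treat light-tailed weights.

\begin{corollary}\label{cor:light}
Assume (A1), (A2), $\kappa=O(m/N)$ and $\sup_{|g|=1}\E_Q[(1+W^2)(g^TZ)^4]=O(1)$. If $n+d\le N(\log N)^{-C_K-1}$, then
\[
\sqrt{N/v}\,(T_N-c_N)\dto\cN(0,1).
\]
If $n+d\le N^{3/5}$, one can take
\[
c_N=\frac1N\E\big[W^2(n+|Z|^2)U\big]-\sum_{k>N}\frac{w_kU_k}{1+nw_k}+o(m/N)=O(m/N).
\]
In particular $c_N$ may be omitted when $n+d=o(\sqrt N)$.
\end{corollary}

By the Cram\'er--Wold device, this contains the theorem of Goldman and Zhang.

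Now let $F_0=\cN(\mu,S)$, so that $Q=\cN(\bar x,S)$. Write $S^{-1/2}(\bar x-\mu)=ze_1$ with $z>0$ and $|e_1|=1$, and put $u_1=u^Te_1$. Let $\Phi$ be the standard normal cdf and $\bar\Phi=1-\Phi$. Define
\[
b_1=\bar\Phi^{-1}(1/N),\qquad b_2=\frac z2+\frac{\log(N/m)}z,\qquad b=\min\{b_1,b_2\},\qquad\lambda_N=N\bar\Phi(b_2).
\]
Here $b_1$ is the level of the most extreme majority point in direction $e_1$, and $b_2$ is the level at which $w=1/m$.

\begin{corollary}\label{cor:gauss}
Let $F_0$ be normal, and assume (A2) and $\kappa\le\frac12(\log N)^{-C_K}$. Suppose that
\[
z\to\infty,\qquad \frac z{\sqrt{2\log N}}\to s,\qquad\frac{\log m}{\log N}\to\gamma,\qquad s^2+\gamma<1 .
\]
Put $\alpha=\min\{2,\ 1/s,\ (1-\gamma+s^2)/(2s^2)\}\in(1,2]$ and $\omega^2=1+(\alpha-1)^2z^2u_1^2$.
\begin{enumerate}
\item[(a)] If $\alpha=2$, then $(T_N-c_N)\big/\sqrt{v\,\Phi(b-2z)/N}\dto\cN(0,1)$.
\item[(b)] If $\alpha<2$, pass to a subsequence along which $n/m\to\rho$, $(\alpha-1)zu_1/\omega\to\chi$ and $\lambda_N\to\lambda\in[0,\infty]$. Define measures on $(0,\infty)$ by
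\[
\nu(p,\infty)=p^{-\alpha},\qquad\nu_\rho(p,\infty)=p^{-\alpha}(1-\rho p)_+^{\alpha}\,e^{-\alpha(1-\rho)p}.
\]
Let $\zeta\sim\cN(\chi,1-\chi^2)$, and let $\mathcal I(\nu')$ be the law with characteristic function
$x\mapsto\exp\int\E[e^{-ixp\zeta}-1+ixp\zeta]\,\nu'(dp)$. Then
\begin{align*}
Ne^{z^2/2-zb_1}\,(T_N-c_N)/\omega&\dto\mathcal I(\nu)&&\text{if }\lambda=0,\\
m\,(T_N-c_N)/\omega&\dto\mathcal I(\lambda\nu_\rho)&&\text{if }0<\lambda<\infty,\\
m\lambda_N^{-1/2}\,(T_N-c_N)/\omega&\dto\cN\big(0,\textstyle\int p^2\nu_\rho(dp)\big)&&\text{if }\lambda=\infty.
\end{align*}
\end{enumerate}
If $B=O(1)$, the assumptions on the minority class hold automatically. If in addition $s>1/2$ and $\gamma<(1-s)^2$, the stable limit $\mathcal I(\nu)$ holds with $c_N$ omitted.
\end{corollary}

\begin{corollary}\label{cor:iff}
Let $F_0$ be normal, $B=O(1)$, $z\to\infty$ and $me^{z^2/2}\le N^{1-c}$ for some fixed $c>0$. Then $\sqrt{N/v}\,T_N\dto\cN(0,1)$ for every sequence of unit vectors $u$ if and only if \eqref{eq:iff} holds.
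\end{corollary}

The rest of this section proves Theorem \ref{thm:main}. We compute the effect of adding one majority point to the fit and sum these effects with the Efron--Stein inequality. The leave-one-out Newton step, and the appearance of a proximal equation such as \eqref{eq:pi}, follow El Karoui (2018) and Sur and Cand\`es (2019). The use of \eqref{eq:sc} to compare Hessians follows Bach (2010). The difficulty here is that heavily weighted points can keep the Hessian from converging in operator norm. We use only a lower bound on the Hessian, together with the fact that the fitted weights $\ell_k'$ sum to one.

We call an event \emph{overwhelming} if its complement has probability at most $N^{O(1)}e^{-\log^3N}$. We write $a\prec a'$, or $a=\Op(a')$, if $|a|\le(\log N)^Ca'$ on an overwhelming event, where $C$ depends only on $K$. Put
\[
\eta=\delta^{1/20}.
\]
Only finitely many powers of $\log N$ occur below. We choose $C_K$ last, so that each of them is $o((\log N)^{C_K/1000})$. When we take expectations in a $\prec$ bound, the variables are bounded by powers of $N$, and the exceptional event contributes less than any power of $1/N$.

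We begin by trimming the majority sample. For a power $L$ of $\log N$ chosen in Lemma \ref{lem:basic}, let
\[
\cR=\{\sqrt D/L\le|Z|\le L\sqrt D\},\qquad
\cK=\cR\cap\{W\ge N^{-12},\ w\le\eta^6,\ \pi\le\tau/\eta\},\qquad\tilde\pi=\pi1_\cK .
\]
Also let $M=\E_Q[UZZ^T]$.

\begin{lemma}\label{lem:basic}
For a suitable $L$ the following hold.
\begin{enumerate}
\item[(a)] For unit $g$, $\E_Qe^{|g^TZ|/L}\le2$. Both $Q(|g^TZ|>L)$ and $Q(\cR^c)$ are at most $e^{-\log^3N}$. Moreover $\|M\|_F\prec1$.
\item[(b)] $\pi^2(n+|Z|^2)\le w-\pi\le w\min\{1,(n+|Z|^2)\pi\}$.
\item[(c)] $m/N\le4\delta$, $\ N\E(w-\pi)\prec\delta$, and $1/(16N)\le\tau^2\le N\E\pi^2\prec\delta/D$.
\item[(d)] $Q(\cK^c)\le N\E(w-\tilde\pi)\prec\delta+\tau$ and $N\E\tilde\pi^2\le\tau^2/\eta$. On $\cK$, $\pi D\prec1$ and $\pi\sqrt D\prec\eta^9$.
\item[(e)] With probability tending to one, every majority point outside $\cK$ has $W<N^{-12}$.
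\end{enumerate}
\end{lemma}

\begin{proof}
(a) Rank-one matrices in (A1) give $\|g^TZ\|_{L^q(Q)}\le C(\log N)^{K/2}q$, which implies the claims on $g^TZ$. Taking $A=I$ and $q=\log^3N$ gives $||Y|^2-d|\le e(\log N)^{K+6}\sqrt d$ outside a set of $Q$-measure $e^{-\log^3N}$. Together with $|Z|\ge1$ this bounds $Q(\cR^c)$. For $M'=\E_Q[UYY^T]$ we have
\[
\|M'\|_F^2=\E_Q\big[U(Y^TM'Y-\operatorname{tr}M')\big]\le4(\log N)^K\|M'\|_F,
\]
and $\|M\|_F^2=2+\|M'\|_F^2$.

(b) Use $w\ge\pi(1+n\pi)(1+\pi|Z|^2)$ and $\pi/w=(1-n\pi)e^{-\pi|Z|^2}\ge1-(n+|Z|^2)\pi$.

(c) Since $Q(W<t)\le t$, we have $\epsilon\ge\frac12\min\{1,m/(2N)\}$, which gives the first claim. The second follows from (a) and (b). Since $\pi^2\le L^2(w-\pi)/D$ on $\cR$ and $\pi^2\le w$ everywhere, $N\E\pi^2\prec\delta/D$. The definition of $\tau$ gives $\tau^2\le N\E\pi^2$. Applying $x\le\sqrt N\min\{x,x^2\}+1/\sqrt N$ to $x=\pi/\tau$ gives $\frac12\le N\E\pi\le2\sqrt N\tau$.

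(d) The definition of $\tau$ gives $N\E[\pi;\pi>\tau/\eta]\le\tau$ and $N\E\tilde\pi^2\le\tau^2/\eta$. By (c), $\tau\sqrt D/\eta\prec\eta^9$. So on $\{w>\eta^6,\pi\le\tau/\eta\}$ we have $\pi\le w-\pi$. The rest of $\cK^c$ has $Q$-measure at most $2N^{-12}$. This proves the first claim. Finally, $\pi|Z|^2\le\log(1+w|Z|^2)$ by \eqref{eq:pi}, so $\pi D\prec1$ on $\cK$.

(e) We have $N\PP(\pi>\tau/\eta)\le\eta$ and $N\PP(w>\eta^6)\le\eta^{-6}Q(w>\eta^6)\le\eta^{-12}\epsilon\le\eta^8$. Also $N\PP(\cR^c,W\ge N^{-12})\le N^{13}Q(\cR^c)$.
\end{proof}

Since $F_0\le N^{12}Q$ on $\cK$, part (a) shows that for $i\le N$,
\begin{equation}\label{eq:indep}
g^TZ_i\,1_\cK(X_i)\prec|g|\qquad\text{whenever $g$ is independent of }X_i .
\end{equation}

Call an index $k$ \emph{active} if $k>N$ or $X_k\in\cK$. Active indices satisfy $|Z_k|\prec\sqrt D$. Let $\tilde F$ be \eqref{eq:loss} with the sum restricted to active indices, and let $F^{(i)}$ be $\tilde F$ with the majority index $i$ deleted. Let $\tilde\theta$ and $\theta^{(i)}$ be their minimizers. Each is redefined to be $0$ unless it exists, is unique and has norm at most $\eta^2$. Then $\theta^{(i)}$ is independent of $X_i$. Finally, put
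\[
\cG=\cK\cap\{mw\le\eta^6\},\qquad\bar w_k=w_k1\{k\le N,\ X_k\in\cG\}.
\]
By Lemma \ref{lem:basic}, $Q(\cG^c)\le Q(\cK^c)+\epsilon/\eta^6\prec\eta^{10}$.

\begin{lemma}\label{lem:local}
On an overwhelming event, $\nabla^2\tilde F\succeq(1-\Op(\eta^2))I$ throughout the ball $|\theta|\le\eta^2$, and $\tilde\theta$ is the unique minimizer of $\tilde F$. Moreover $|\tilde\theta|\prec\eta^3$ and
\begin{equation}\label{eq:tv}
\sum_{k\ \mathrm{active}}\big|\ell_k^{(j)}(\tilde\theta^TZ_k)-\bar w_k\big|\prec\eta^2,\qquad j=1,2,3.
\end{equation}
The same statements hold for each $F^{(i)}$ and $\theta^{(i)}$, with the index $i$ omitted.
\end{lemma}

\begin{proof}
If $|f|\le1$, the summands of $\sum_k\bar w_kf(X_k)$ are bounded by $\eta^6/m$, and so is its variance. By Bernstein's inequality, with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:bern}
\Big|\sum_k\bar w_kf(X_k)-\E_Q[f;\cG]\Big|\le C\big(\eta^3\sqrt{t/m}+\eta^6t/m\big).
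\end{equation}
For unit vectors $g,g'$ let
\[
f_{g,g'}=\min\{(g^TZ)^2,L^2\}\,\min\{1,(2-|g'^TZ|/L)_+\}.
\]
Then $\E_Q[f_{g,g'};\cG]=1+\Op(\eta^{10})$. On $\cG$ these functions are $N^{O(1)}$-Lipschitz in $(g,g')$. Applying \eqref{eq:bern} with $t=2D\log^3N$ on a net of $N^{O(D)}$ pairs gives
\begin{equation}\label{eq:net}
\sup_{g,g'}\Big|\sum_k\bar w_kf_{g,g'}(X_k)-1\Big|\prec\eta^3 .
\end{equation}
Let $\theta=|\theta|g'$ with $|\theta|\le\eta^2$, and let $J=\{k:\bar w_k>0,\ |g'^TZ_k|\le2L\}$. For $k\in J$ and $j=1,2,3$ we have $\ell_k^{(j)}(\theta^TZ_k)=\bar w_k(1+O(L\eta^2))$. So \eqref{eq:net} gives the Hessian bound, using only the terms with $\bar w_k>0$.

Let $F_\cG(\theta)$ be the sum of those terms minus $e_0^T\theta$. The mean of $\nabla F_\cG(0)$ is $\E_Q[Z(1_\cG/(1+nw)-1)]$. Since $\E_QZZ^T=I$, its norm is at most $(Q(\cG^c)+\eta^{12})^{1/2}\prec\eta^5$. Each coordinate deviates from its mean by $\Op(\eta^3/\sqrt m)$, by \eqref{eq:bern} after truncation at $L$. Thus $|\nabla F_\cG(0)|\prec\eta^3$.

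The other terms of $\tilde F$ are nonnegative. At $\theta=0$ their sum is at most $\kappa+\sum_{k\le N}w_k1_{\cK\setminus\cG}(X_k)$. This is $\Op(\eta^6)$ by Bernstein's inequality, because the summands are at most $\eta^6$ and their total mean is at most $Q(\cG^c)$. Hence on the ball
\[
\tilde F(\theta)-\tilde F(0)\ge\tfrac14|\theta|^2-\Op(\eta^3)|\theta|-\Op(\eta^6).
\]
By convexity the global minimizer exists, is unique and has norm $\Op(\eta^3)$.

Now take $\theta=\tilde\theta$. By \eqref{eq:net} with $g=e_0$ and \eqref{eq:bern} with $f=1$, both $\sum_J\bar w_k$ and $\sum_k\bar w_k$ equal $1+\Op(\eta^3)$. The score equation for the intercept says that the active $\ell_k'(\tilde\theta^TZ_k)$ sum to one. So those with $k\notin J$ sum to $\Op(\eta^2)$, and \eqref{eq:sc} gives \eqref{eq:tv}. For $F^{(i)}$, the means of the sums above are multiplied by $1-1/N=1+O(\eta^{20})$, and the proof is the same.
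\end{proof}

We next find the effect of a single point.

\begin{lemma}\label{lem:one}
Fix $i\le N$ and a deterministic unit vector $g$. Put $\Delta=\tilde\theta-\theta^{(i)}$, $t_i=Z_i^T\theta^{(i)}$ and $p_i=\ell_i'(Z_i^T\tilde\theta)$. If $X_i\notin\cK$, then $\Delta=0$. On the event $X_i\in\cK$,
\[
u^T\Delta=-\pi_iU_i+\Op(\eta\pi_i),\qquad g^T\Delta\prec\pi_i,\qquad p_i=\pi_ie^{t_i}+\Op\big(\eta(w_i-\pi_i)\big).
\]
\end{lemma}

\begin{proof}
The first claim is immediate, so let $X_i\in\cK$. In this proof, sums and maxima run over active $k\ne i$, and derivatives of $\ell_k$ are evaluated at $Z_k^T\theta^{(i)}$. Put
\[
H=\sum_k\ell_k''Z_kZ_k^T,\qquad\|a\|_H^2=a^THa,\qquad\|a\|_\infty=\max_k|a^TZ_k| .
\]
The matrix $H$ is independent of $X_i$, and $H\succeq(1-\Op(\eta^2))I$. So $|a|\le2\|a\|_H$ and $\|a\|_\infty\prec\sqrt D\|a\|_H$ for all $a$.

\emph{Step 1: two special directions.} Let $\hat Z=Z_i/|Z_i|$. By (A2) and \eqref{eq:indep}, $\|u\|_\infty\prec1$. Also $Z_k^TZ_i\prec|Z_k|\prec|Z_i|$, so $\|\hat Z\|_\infty\prec1$. We may therefore use \eqref{eq:tv}, followed by \eqref{eq:bern} conditionally on $X_i$ and with the linear forms truncated at $L$. For $a\in\{u,\hat Z\}$ this gives
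\begin{equation}\label{eq:forms}
a^THa=1+\Op(\eta^2),\qquad\sum_k\ell_k'''U_k(\hat Z^TZ_k)^2=\hat Z^TM\hat Z+\Op(\eta^2).
\end{equation}
Since $\|H^{-1}a-a\|_H^2=a^TH^{-1}a-2+a^THa$, it follows that
\begin{equation}\label{eq:inv}
\|H^{-1}a-a\|_H\prec\eta,\qquad a\in\{u,\hat Z\}.
\end{equation}
The absolute eigenvalues of $M$ sum to at most $\sqrt D\|M\|_F$. Applying \eqref{eq:indep} to its eigenvectors gives
\begin{equation}\label{eq:skew}
Z_i^TMZ_i\prec\sqrt D .
\end{equation}

\emph{Step 2: the response to a given weight.} Taylor's formula and \eqref{eq:sc} show that, for all $a$ and all $x$ with $\|x\|_\infty\le1$,
\begin{equation}\label{eq:taylor}
a^T\nabla F^{(i)}(\theta^{(i)}+x)=a^THx+\tfrac12\sum_k\ell_k'''(a^TZ_k)(x^TZ_k)^2+O\big(\|a\|_H\|x\|_H\|x\|_\infty^2\big).
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:tri}
\Big|\sum_k\ell_k'''(a^TZ_k)(x^TZ_k)(x'^TZ_k)\Big|\le\|a\|_H\|x\|_H\|x'\|_\infty .
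\end{equation}
For $0<q\le2\pi_i$ put $\varrho=q\sqrt D$ and $x_0=-qH^{-1}Z_i$. The bounds that follow are uniform in $q$. By Lemma \ref{lem:basic}(d), $\varrho\prec\eta^9$ and $\varrho\sqrt D\prec1$. We have $\|x_0\|_H\prec\varrho$. Applying \eqref{eq:indep} to the vectors $H^{-1}Z_k$ gives $\|x_0\|_\infty\prec\varrho$.

Consider the convex function $x\mapsto F^{(i)}(\theta^{(i)}+x)+qZ_i^Tx$. By \eqref{eq:taylor} and \eqref{eq:tri}, its gradient at $x_0$ is $\Op(\varrho^2)$ in the norm dual to $\|\cdot\|_H$. On the set $\|x-x_0\|_H\le\varrho^2/\eta$ we have $\|x\|_\infty\prec\varrho/\eta\prec\eta^8$, so its Hessian there is at least $H/e$. Its minimizer $x(q)$ therefore satisfies
\begin{equation}\label{eq:newton}
\|x(q)-x_0\|_H\prec\varrho^2,\qquad\|x(q)\|_H+\|x(q)\|_\infty\prec\varrho,\qquad\|x(q)+qZ_i\|_H\prec\eta\varrho,
\end{equation}
where the last bound uses \eqref{eq:inv}. The points $\theta^{(i)}+x(q)$ lie in the ball of Lemma \ref{lem:local}, so $x(q)$ is continuous in $q$.

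\emph{Step 3: the fitted weight.} Let $\Psi(q)=\log\frac q{1-nq}+q|Z_i|^2$, so that $\Psi(\pi_i)=\log w_i$ and $q\Psi'(q)\ge1$. The point $\theta^{(i)}+x(q)$ is stationary for $\tilde F$ if $q=\ell_i'(t_i+Z_i^Tx(q))$, that is, if
\[
\Psi(q)-\Psi(\pi_i)=t_i+Z_i^T\big(x(q)+qZ_i\big).
\]
Here $t_i\prec\eta^3$ by \eqref{eq:indep}, and the last term is $\Op(\eta qD)=\Op(\eta)$. The left side tends to $-\infty$ as $q\downarrow0$. Its limit as $q\uparrow\min\{2\pi_i,1/n\}$ is at least $\log2$. So there is a solution. By uniqueness of $\tilde\theta$ it equals $p_i$, and
\[
\Delta=x(p_i),\qquad p_i=\pi_i(1+\Op(\eta)).
\]
Put $\sigma=\pi_i|Z_i|^2+Z_i^T\Delta$. Then $\sigma\prec\eta\pi_i|Z_i|^2\prec\eta$, and
\[
p_i=\frac{\pi_ie^{t_i+\sigma}}{1+n\pi_i(e^{t_i+\sigma}-1)}=\pi_ie^{t_i}+\Op\big(\eta\pi_i^2(n+|Z_i|^2)\big).
\]
Lemma \ref{lem:basic}(b) gives the claim on $p_i$.

\emph{Step 4: contrasts.} Take $q=p_i$, so that $\varrho^2\prec\pi_i$. By \eqref{eq:newton} and \eqref{eq:indep}, $g^T\Delta=-p_ig^TH^{-1}Z_i+\Op(\varrho^2)\prec\pi_i$. For the contrast $u$, use \eqref{eq:taylor} with $a=H^{-1}u$ and $x=\Delta$:
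\[
u^T\Delta=-p_ia^TZ_i-\tfrac12\sum_k\ell_k'''(a^TZ_k)(\Delta^TZ_k)^2+\Op(\varrho^3).
\]
By \eqref{eq:inv} and \eqref{eq:indep}, $a^TZ_i=U_i+\Op(\eta)$. In the sum, replace $a$ by $u$ and then $\Delta$ by $-p_iZ_i$. By \eqref{eq:inv}, \eqref{eq:tri} and \eqref{eq:newton}, this costs $\Op(\eta\varrho^2)$. By \eqref{eq:forms} and \eqref{eq:skew}, the resulting sum is $\Op(p_i^2\sqrt D+\eta^2\varrho^2)=\Op(\eta\pi_i)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}(i)}]
The Efron--Stein inequality states that $\Var f\le\sum_i\E(f-f_i)^2$ whenever $f_i$ does not depend on $X_i$. Take
\[
f=u^T\tilde\theta+\sum_{k\le N}\tilde\pi_kU_k,\qquad f_i=u^T\theta^{(i)}+\sum_{k\le N,\,k\ne i}\tilde\pi_kU_k .
\]
Lemmas \ref{lem:one} and \ref{lem:basic}(d) give $\Var f\prec\eta^2N\E\tilde\pi^2\le\eta\tau^2$. Put $r_N=\E f$. Since $\eta^{1/2}=\delta^{1/40}$, we get $f=r_N+o_\PP(\delta^{1/50}\tau)$.

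It remains to restore the deleted points. By Lemma \ref{lem:basic}(e) we need only consider those with $W_i<N^{-12}$. For such a point $\tilde\theta=\theta^{(i)}$. By independence and H\"older's inequality, their total contribution to $\nabla F(\tilde\theta)$ has expected norm at most
\[
\sup_{|\theta|\le\eta^2}\E_Q\big[e^{\theta^TZ}|Z|;\,W<N^{-12}\big]\le2\sqrt D\,N^{-3}.
\]
The same bound holds for their contribution to $\sum\pi_iU_i$. On the ball of Lemma \ref{lem:local} we have $\nabla^2F\succeq\nabla^2\tilde F\succeq I/2$. So with probability tending to one, $F$ has a unique minimizer, and it lies within $N^{-2}$ of $\tilde\theta$. By Lemma \ref{lem:basic}(c), $N^{-2}=o(\delta^{1/50}\tau)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}(ii)}]
Put $h=\delta^{1/50}\tau$ and $\varphi=\pi U$. By (i), it suffices to show that $\sup_t\PP(|\sum_i\varphi_i-t|\le h)\to0$. Esseen's (1968) concentration inequality bounds this supremum by $CI_1^{-1/2}$, where
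\[
I_1=N\E\min\{1,(\varphi_1-\varphi_2)^2/h^2\}.
\]
Let $I_2=N\E\min\{1,\varphi^2/h^2\}$. We show that $I_2\le CI_1$ and that $I_2\to\infty$.

We have $Q(\pi<w/2)\le2N\E(w-\pi)\to0$. By the definition of $\tau$,
\[
Q(\pi\ge w/2,\ w>h)\le2N\E[\pi;\pi>h/2]\le4\tau^2/h\to0 .
\]
Under $Q$ the variable $U$ is log-concave with mean zero and variance one. So its density is at most $1$, and each sign has probability at least $1/e$ (Lov\'asz and Vempala, 2007). Since $Q(W<0.1)\le0.1$, each of the sets
\[
E_\pm=\{\pm U\ge0.1,\ \ 0.1/N\le w\le h,\ \ \pi\ge w/2\}
\]
has $Q$-measure at least $0.1$. Choose the sign for which $\PP(\pm U\le0)\ge1/2$. Then
\[
I_1\ge cN\E[w^2;E_\pm]/h^2\ge c'/(Nh^2).
\]
Since $N\E|\varphi|\le1$, we have $\PP(|\varphi_2|\le2/N)\ge1/2$. The inequality $\min\{1,x^2\}\le2\min\{1,(x-y)^2\}+2y^2$ now gives $I_2\le4I_1+8/(Nh^2)\le CI_1$.

To bound $I_2$ from below, put $\bar\pi(t)=\min\{t,1/m\}$. On $\cR\cap\{w\le N^3\}$ we have $\pi\prec\bar\pi(w)\prec\pi$. The first bound follows from $\pi\le\min\{w,1/n\}$ and $\pi|Z|^2\le\log(1+w|Z|^2)$. For the second, Lemma \ref{lem:basic}(b) shows that $\pi\ge w/2$ or $(n+|Z|^2)\pi\ge1/2$.

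The sets $\cR^c$, $\{w<N^{-2}\}$ and $\{w>N^2\}$ contribute $o(1)$ to the equation defining $\tau$. The rest is covered by $O(\log N)$ slabs of the form $A=\{t\le w\le et\}$ with $N^{-2}\le t\le N^2$. So one such slab satisfies
\begin{equation}\label{eq:slab}
1\prec\frac{Q(A)}t\min\Big\{\frac{\bar\pi(t)}\tau,\frac{\bar\pi(t)^2}{\tau^2}\Big\},\qquad\text{and in particular}\quad\tau\prec Q(A).
\end{equation}
After changing the sign of $u$ if needed, $A_0=A\cap\{U\ge0\}$ has $Q(A_0)\ge Q(A)/2$. Covering $E_+$ by slabs in the same way gives a set $A_1=\{U\ge0.1,\ t_1\le w\le et_1\}$ with $0.1/N\le t_1\le h$ and $Q(A_1)\ge c/\log N$.

For $0<a\le1$ let $A_a=(1-a)A_0+aA_1$ and $t_a=t^{1-a}t_1^a$. Since $Q$ is log-concave, $Q(A_a)\ge Q(A_0)^{1-a}Q(A_1)^a\ge Q(A_0)Q(A_1)$. Since $U$ and $\log w$ are affine, on $A_a$ we have $U\ge0.1a$ and $t_a\le w\le et_a$. Integrating over $A_a\cap\cR$ gives
\[
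\frac{Q(A)}{t_a}\min\Big\{1,\frac{\bar\pi(t_a)^2}{h^2}\Big\}\prec I_2\qquad\text{for }\ \frac1{4\log N}\le a\le1 .
\]
If $\bar\pi(t)\le eh$, take $a=1/\log N$. Then $e^{-4}\le t_a/t\le e^4$, and \eqref{eq:slab} gives $\tau^2/h^2\prec I_2$. Otherwise take $a=\log(t/h)/\log(t/t_1)$, which is in the permitted range. Then $t_a=\bar\pi(t_a)=h$, and \eqref{eq:slab} gives $\tau/h\prec I_2$. In both cases $I_2\to\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}(iii)}]
We take expectations in the score equation. Put $\bar\theta=\E\tilde\theta$ and $\delta'=\delta+\tau$, and let $g$ be a deterministic unit vector. The Efron--Stein inequality and Lemmas \ref{lem:basic} and \ref{lem:one} give
\begin{equation}\label{eq:var}
\Var(g^T\tilde\theta)\prec\min\{\tau^2/\eta,\ \delta/D\},\qquad\E|\tilde\theta|^2=|\bar\theta|^2+\Op(\delta).
\end{equation}

\emph{Minority terms.} Let $f=g^T\tilde\theta$, and let $f_i'$ be $f$ with $X_i$ replaced by an independent copy. Theorem 2 of Boucheron et al.\ (2005) gives
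\[
\|f-\E f\|_q\le C\sqrt q\,\Big\|\Big(\sum_i(f-f_i')^2\Big)^{1/2}\Big\|_q,\qquad q\ge2 .
\]
By Lemma \ref{lem:one}, $f-f_i'\prec\tilde\pi_i+\tilde\pi_i'$, and by Bernstein's inequality $\sum_i\tilde\pi_i^2\prec\tau^2/\eta^2$. Take $q=\log N$, use Markov's inequality, and recall that $B\tau\prec\eta^{10}$. For each $k>N$ we obtain $|Z_k^T(\tilde\theta-\bar\theta)|\le\eta^8$ with probability at least $1-N^{-10}$. Since $0\le(\log\ell_k')'\le1$ and $\ell_k'\le1$,
\begin{equation}\label{eq:minor}
\bar p_k:=\E\ell_k'(\tilde\theta^TZ_k)=\ell_k'(\bar\theta^TZ_k)\big(1+O(\eta^8)\big)+O(N^{-10}).
\end{equation}

\emph{Majority terms.} By Lemma \ref{lem:one},
\[
p_11_\cK(X_1)=\tilde\pi_1+w_1(e^{t_1}-1)-(w_1-\tilde\pi_1)(e^{t_1}-1)+\Op\big(\eta(w_1-\pi_1)\big)1_\cK(X_1).
\]
Multiply by $Ng^TZ_1$ and integrate over $X_1$ with $\theta^{(1)}$ held fixed. The measure $N(w-\tilde\pi)\,dF_0$ is dominated by $Q$ and has mass $\Op(\delta')$. By Lemma \ref{lem:basic}(a) and H\"older's inequality, we may restrict it to the set where $|t_1|\le L\eta^2$ and $|g^TZ_1|\le L$. So the last two terms contribute $\Op(\eta\delta')$. The second term contributes $\Gamma_g(\theta^{(1)})$, where
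\begin{equation}\label{eq:Gamma}
\Gamma_g(\theta):=\E_Q\big[(e^{\theta^TZ}-1)g^TZ\big]=g^T\theta+\tfrac12\E_Q\big[(g^TZ)(\theta^TZ)^2\big]+\Op(|\theta|^3)
\end{equation}
for $|\theta|\le\eta^2$. On this ball $\Gamma_g$ is $\Op(1)$-Lipschitz. Lemma \ref{lem:one} gives $\E|\tilde\theta-\theta^{(1)}|\prec\sqrt D/N\le8\sqrt\delta\,\tau$, so we may replace $\theta^{(1)}$ by $\tilde\theta$.

The equation $\nabla\tilde F(\tilde\theta)=0$ holds on an overwhelming event, and $e_0=N\E[wZ]$. Hence
\begin{equation}\label{eq:mean}
\E\Gamma_g(\tilde\theta)+\sum_{k>N}\bar p_k\,g^TZ_k=N\E[(w-\tilde\pi)g^TZ]+\Op(\eta\delta').
\end{equation}

\emph{The size of $\bar\theta$.} If $\bar\theta\ne0$, take $g=\bar\theta/|\bar\theta|$. The right side of \eqref{eq:mean} is $\Op(\delta')$. When $g^TZ_k<0$ we have $\ell_k'(\bar\theta^TZ_k)\le\ell_k'(0)\le\ell_k(0)$. So by \eqref{eq:minor} the minority sum is at least $-2\kappa-N^{-8}$. With \eqref{eq:var} and \eqref{eq:Gamma} this gives $|\bar\theta|\prec|\bar\theta|^2+\delta'$. Since $|\bar\theta|\le\eta^2$, we conclude that $|\bar\theta|\prec\delta'$.

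\emph{The contrast.} Now take $g=u$. Diagonalizing $M$ and using \eqref{eq:var},
\[
\E[\tilde\theta^TM\tilde\theta]\prec|\bar\theta|^2+\sqrt D\,\tau^2/\eta\prec\eta\delta',\qquad\E|\tilde\theta|^3\le\eta^2\,\E|\tilde\theta|^2\prec\eta\delta'.
\]
So $\E\Gamma_u(\tilde\theta)=u^T\bar\theta+\Op(\eta\delta')$. For $k>N$ we have $\bar\theta^TZ_k\prec B\delta+\eta^{10}$. Inserting this in \eqref{eq:minor} and \eqref{eq:mean}, and using $\E[wU]=0$, we find
\[
r_N=u^T\bar\theta+N\E[\tilde\pi U]=-\sum_{k>N}\ell_k'(0)U_k+\Op\big((\eta+B\delta)\delta\big)+\Op(\eta\tau).
\]
The first error is $o(\delta)$. The second can be moved into the remainder in (i).
\end{proof}

\section{Examples}

Let $F_0$ be normal, $z\sim s\sqrt{2\log N}$ and $n+d=N^{\gamma+o(1)}$ with $s^2+\gamma<1$. Away from the phase boundaries, Corollary \ref{cor:gauss} reads as follows, with sizes given up to a factor $N^{o(1)}$.

\begin{center}
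\begin{tabular}{lll}
\toprule
Region & Limit law & Size of $T_N-c_N$\\
\midrule
$s<\frac12$, $\gamma<1-3s^2$ & normal, with the variance in \eqref{eq:GZ} & $N^{s^2-1/2}$\\
$s>\frac12$, $\gamma<(1-s)^2$ & stable with index $1/s$ & $N^{-(1-s)^2}$\\
$\gamma$ above these curves & normal, with smaller variance & $N^{(1-\alpha^2s^2)/2-\gamma}$\\
\bottomrule
\end{tabular}
\end{center}

For instance, take $n=d=1$, the case simulated by Goldman and Zhang, and let $s=3/4$. Formula \eqref{eq:GZ} predicts a standard deviation of $N^{1/16+o(1)}$, which diverges. In fact $T_N$ has size $N^{-1/16+o(1)}$ and a stable limit of index $4/3$. Now add independent normal features in which $\bar x$ equals the majority mean. When their number passes $N^{1/16+o(1)}$, the centered limit becomes tempered stable and then normal.

The condition $n+d=o(\sqrt N)$ in Corollary \ref{cor:light} cannot be weakened. Let $F_0$ be normal with fixed $z>0$, put all minority points at $\bar x$, and take $u=e_1$ and $n+d\sim a\sqrt N$. Then $c_N\sim ze^{z^2}m/N$, so
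\[
\sqrt N\,T_N\dto\cN\big(aze^{z^2},\,(1+z^2)e^{z^2}\big).
\]

\section{Discussion}

Theorem \ref{thm:main} reduces the law of a slope contrast to that of a sum of independent variables, whether or not that sum is close to normal. The minority size and the dimension set the phase boundaries together, through $n+d$. They can be told apart in the measure $\nu_\rho$, where the minority size caps the jumps and the dimension damps them exponentially.

We have not optimized the logarithmic factors or the exponent $1/50$. The theorem does not cover $\delta$ of order one, which includes $n+d$ proportional to $N$. The centering is identified only when $B\delta$ is small, and then only up to $o(\delta)$. Confidence intervals in the regions where the bias dominates would need a more accurate estimate of it.

\section{Appendix}

Throughout, $a=n+|Z|^2$. Lemma \ref{lem:basic}(b) gives
\begin{equation}\label{eq:second}
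0\le aw^2-(w-\pi)\le a(w^2-\pi^2)\le2aw^2\min\{1,aw\}.
\end{equation}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:light}}]
We have $\epsilon\le m\E_QW/N$ and $\tau^2\le\E_QW/N$. So $\delta=O(m/N)$, and Theorem \ref{thm:main}(i) applies with remainder $o_\PP(N^{-1/2})$. The variance $v=\E_Q[WU^2]$ is bounded. It is bounded away from zero because $\E_Q[U^2;W<t]\le C\sqrt t$. Since $\E|WU|^3=O(1)$, Lyapunov's theorem gives $\sqrt{N/v}\sum_iw_iU_i\dto\cN(0,1)$.

By Minkowski's inequality, $\E_Q[(1+W^2)a^2]=O(m^2)$. Hence
\[
N\Var\sum_i(w_i-\pi_i)U_i\le N^2\,\E[aw^3U^2]=N^{-1}\E_Q[W^2aU^2]=O(m/N),
\]
which proves the limit. If $m\le N^{3/5}$, then $B\delta\le N^{-1/10+o(1)}$, so Theorem \ref{thm:main}(iii) applies. By \eqref{eq:second} and H\"older's inequality, replacing $w-\pi$ by $aw^2$ changes $c_N$ by at most $2N^{-3/2}\E_Q[W^{3/2}a^{3/2}|U|]=O((m/N)^{3/2})$. The two displayed terms of $c_N$ are at most $N^{-1}\E_Q[Wa|U|]=O(m/N)$ and $\kappa$ in absolute value.
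\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:gauss}}]
Under $F_0$ we can write
\[
w=w(G)=\frac{e^{zG-z^2/2}}N,\qquad U=u_1(G-z)+\sqrt{1-u_1^2}\,G',\qquad|Z|^2=1+(G-z)^2+V,
\]
where $G$ and $G'$ are standard normal, $V$ is chi-squared with $d-1$ degrees of freedom, and $(G',V)$ is independent of $G$. For $0<\vartheta\le1$,
\begin{equation}\label{eq:eps}
\epsilon\le\E_Q(mw)^\vartheta=(m/N)^\vartheta e^{\vartheta(1+\vartheta)z^2/2}=N^{\vartheta(\gamma-1+(1+\vartheta)s^2)+o(1)}.
\end{equation}
The exponent is negative for small $\vartheta$. By Theorem \ref{thm:main}(ii), it suffices to find the limit laws of $-\sum_i(\pi_iU_i-\E[\pi U])$.

We record four facts. Let $\phi=\Phi'$, $w_b=w(b)$ and $N_b=N\bar\Phi(b)$. First, Mills' ratio gives
\begin{equation}\label{eq:mills}
N_bw_b^2\sim\frac{e^{z^2}\phi(b-2z)}{Nb}.
\end{equation}
Second, $w_b\le1/m$ and $w_b\le w(b_1)=N^{-(1-s)^2+o(1)}$. Hence
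\begin{equation}\label{eq:shell}
w_b(|Z|^2-d)\to0\ \text{ in probability, when }G=O_\PP(\sqrt{\log N}).
\end{equation}
Third, \eqref{eq:pi} gives $\pi\le1/n$ and $\pi\le1/m+\log_+(mw)/V$. Use the second bound if $d\ge\max\{n,10\}$ and the first otherwise. Then
\begin{equation}\label{eq:sat}
\E[(m\pi)^4\mid G]\le C(1+\log_+(mw))^4 .
\end{equation}
Fourth, $N(\E|\pi U|)^2\le1/N$.

(a) Here $v=\omega^2e^{z^2}$. Put $y=b-2z$ and $\sigma^2=N\E[w^2;G\le b]=e^{z^2}\Phi(y)/N$. Since $\alpha=2$, the negative part $y_-$ is $o(z)$. So $N\sigma^2\to\infty$, and by \eqref{eq:mills},
\begin{equation}\label{eq:small}
(1+y_+)^2N_bw_b^2/\sigma^2\le C(1+y_-)/b\to0 .
\end{equation}
Given $G>b$, the excess $G-b$ is stochastically smaller than an exponential variable of rate $b\ge3z/2$. If $b=b_1$, then $N_b=1$ and $N\E[\pi|U|;G>b]\le C\omega(1+y_+)w_b$. If $b=b_2$, then \eqref{eq:sat} gives $N\E[\pi^2U^2;G>b]\le C\omega^2(1+y_+)^2N_bw_b^2$. In either case the centered contribution of the points with $G>b$ is $o_\PP(\omega\sigma)$.

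Let $R$ be the law proportional to $w^21\{G\le b\}\,dF_0$. Under $R$, the variable $G$ is $\cN(2z,1)$ conditioned on $G\le b$. Its density is at most $C(1+y_-)=o(z)$, so $w/w_b=e^{-z(b-G)}\to0$ in probability. With \eqref{eq:shell} this gives $aw\to0$, and so $\pi/w\to1$. Also $(G-2z)/z\to0$ in $L^4(R)$. So $\E_RU^2\sim\omega^2$ and $\E_RU^4=O(\omega^4)$. Therefore
\[
N\E[\pi^2U^2;G\le b]\sim\omega^2\sigma^2,\qquad N\E[\pi^4U^4;G\le b]\le C\omega^4w_b^2\sigma^2=o(\omega^4\sigma^4),
\]
by \eqref{eq:small} and $N_b\ge1$. The squared means are negligible by the fourth fact, and Lyapunov's theorem proves (a).

(b) If $\lambda=0$ then $b=b_1$, and if $\lambda=\infty$ then $b=b_2$. If $0<\lambda<\infty$, then $b_2-b_1=O(1/z)$, and we redefine $b=b_2$. This does not affect \eqref{eq:mills} or \eqref{eq:shell}. In all cases $b/z\to\alpha\in(1,2)$, and
\begin{equation}\label{eq:scale}
NN_bw_b^2=\exp\big\{z^2\big(1-(2-\alpha)^2/2+o(1)\big)\big\}\to\infty .
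\end{equation}
Put $t=w/w_b$. The measure $N\PP(t\in\cdot)/N_b$ has density
\[
f_N(t)=\frac{\phi(b)}{z\bar\Phi(b)}\,t^{-1-b/z}e^{-(\log t)^2/(2z^2)}\to\alpha t^{-1-\alpha},\qquad f_N(t)\le Ct^{-1-b/z}.
\]
Given $t$, the variable $U/\omega$ converges in law to $\zeta$, and its $q$th absolute moment is at most $C_q(1+|\log t|)^q$. The variable $p=\pi/w_b\le t$ solves
\[
p\,e^{pw_b|Z|^2}=(1-nw_bp)\,t .
\]
If $\lambda=0$, then $\bar\Phi(b_2)/\bar\Phi(b_1)\to0$, so $mw_b=e^{-z(b_2-b_1)}\to0$. By \eqref{eq:shell}, $p\to t$ in probability. If $\lambda>0$, then $w_b=1/m$ and $N_b=\lambda_N$. In that case $p\to\psi(t)$, where $\psi$ is the inverse of $p\mapsto pe^{(1-\rho)p}/(1-\rho p)$ on $(0,1/\rho)$. The image of $\alpha t^{-1-\alpha}dt$ under $\psi$ is $\nu_\rho$.

Let $\xi=pU/\omega$ if $\lambda<\infty$, and $\xi=pU/(\omega\sqrt{\lambda_N})$ if $\lambda=\infty$. By \eqref{eq:scale} and the fourth fact, $N(\E|\xi|)^2\to0$. So the logarithm of the characteristic function of $-\sum_j(\xi_j-\E\xi)$ at $x$ is
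\[
\int_0^\infty N_b\,\E\big[e^{-ix\xi}-1+ix\xi\mid t\big]f_N(t)\,dt+o(1).
\]
For $\lambda<\infty$, the factor multiplying $f_N$ is bounded by $C\min\{t,t^2\}(1+|\log t|)^2$. For $\lambda=\infty$, it is bounded by $C\min\{1,t^2\}(1+|\log t|)^4$, by \eqref{eq:sat}, and it converges to $-x^2\psi(t)^2/2$. Dominated convergence gives the three limits.

Finally, let $B=O(1)$. Then (A2) holds, and
\begin{equation}\label{eq:kappa}
\kappa\le Cne^{z^2/2+Cz}/N\le N^{\gamma+s^2-1+o(1)}.
\end{equation}
Theorem \ref{thm:main}(iii) and Lemma \ref{lem:basic} give $c_N\prec\delta$. Suppose that $s>1/2$ and $\gamma<(1-s)^2$, so that $\alpha=1/s$ and $\lambda=0$. Then the exponent in \eqref{eq:kappa} is less than $-(1-s)^2$, and so is the exponent in \eqref{eq:eps} with $\vartheta=1/s-1$. Hence $c_N=o(w(b_1))$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:iff}}]
We may argue along subsequences on which all the limits in Corollary \ref{cor:gauss} exist. In case (b), \eqref{eq:scale} shows that $\sqrt{N/v}\,(T_N-c_N)\to0$ in probability, which rules out a normal limit for $\sqrt{N/v}\,T_N$. In case (a), a standard normal limit requires $\Phi(b-2z)\to1$. So the condition $b-2z\to\infty$ is necessary. Since $b_1=\sqrt{2\log N}+o(1)$, it implies the first condition in \eqref{eq:iff}.

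Conversely, \eqref{eq:iff} implies $b-2z\to\infty$. Indeed $\log m\le\frac12\log N-z^2/2$ for large $N$, so
\[
b_2-2z\ge\frac{\frac12\log N-z^2}z\ge\sqrt{2\log N}-2z .
\]
We may therefore assume $b-2z\to\infty$. The standard normal limit then holds if and only if $\sqrt{N/v}\,c_N\to0$.

Let $R'$ be the law proportional to $w^2dF_0$, under which $G\sim\cN(2z,1)$. Since $R'(G\le b)\to1$, the proof of Corollary \ref{cor:gauss}(a) shows that $aw\to0$ in $R'$-probability. Also $a/(m+z^2)\to1$ in $L^2(R')$, $\E_{R'}U=zu_1$ and $\E_{R'}U^2=\omega^2$. So \eqref{eq:second} gives
\[
N\E[(w-\pi)U]=\frac{(m+z^2)e^{z^2}}N\big(zu_1+o(\omega)\big).
\]
By Theorem \ref{thm:main}(iii), \eqref{eq:kappa} and $\epsilon\le me^{z^2}/N$, we have $r_N=o(me^{z^2}/N)$. Hence
\[
\sqrt{N/v}\,c_N=\frac{(m+z^2)e^{z^2/2}}{\sqrt N}\Big(\frac{zu_1}\omega+o(1)\Big).
\]
Since $e^{z^2}\le\sqrt N$, the part with $z^2$ in place of $m+z^2$ tends to zero. Finally, $|zu_1|/\omega\le1$, and this ratio tends to one for $u=e_1$. So the expression tends to zero for every sequence $u$ exactly when $m^2e^{z^2}/N\to0$.
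\end{proof}

\end{document}
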